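\documentclass[preprint,10pt]{elsarticle}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\LL}{\mathcal L}

\begin{document}

\begin{frontmatter}

\title{Stability Criteria and the Least Average Control for Noisy Prediction-Based Control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study Prediction-Based Control $x_{n+1}=(1-\alpha_n)f(x_n)+\alpha_nx_n$ with independent identically distributed $\alpha_n\in[0,1)$, where $f$ is a continuous population map with a one-sided Lipschitz bound at its only positive equilibrium $K$. Braverman and Rodkina gave sufficient conditions for almost sure global convergence to $K$. We extend their theorem to all distributions of the control and show that the new conditions are also necessary for global stability if $f$ has one-sided derivatives at $K$ with a H\"older remainder. The borderline case is included when the control is not constant and a logarithmic second moment is finite. If the slope of $f$ oscillates near $K$ with limit distributions and the control has a bounded density, an averaged exponent, when nonzero, decides local stability. In an example, noise then stabilizes $K$ globally although no value of the control does so even locally. Finally, we find the exact infimum of the average controls which stabilize all maps with a global one-sided Lipschitz constant $L>1$. For large $L$ its distance from one is about $1.81/\sqrt L$, against $2/(L+1)$ without noise.
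\end{abstract}

\end{frontmatter}

\section{Introduction}

Let $f:[0,\infty)\to[0,\infty)$ be a continuous function whose graph lies above the diagonal on $(0,K)$ and below it on $(K,\infty)$. In population models $x_{n+1}=f(x_n)$ of this kind, the equilibrium $K$ is often unstable. Prediction-Based Control (PBC), due to Ushio and Yamamoto \cite{UY}, replaces the model with
\begin{equation}\label{eq:PBC}
x_{n+1}=G(\alpha_n,x_n),\quad x_0>0,\qquad G(\beta,x):=(1-\beta)f(x)+\beta x .
\end{equation}
For a constant control $\alpha_n\equiv\beta<1$, there is a threshold $\beta_*$ above which $K$ attracts all positive solutions. Liz and Franco \cite{LF}, building on Singer \cite{Singer}, showed for a class of unimodal maps with a negative Schwarzian derivative that $\beta_*$ equals the local threshold $(L-1)/(L+1)$, where $L=-f'(K)>1$.

Random controls $\alpha_n=\alpha+\ell\xi_{n+1}$, $|\xi_n|\le1$, were studied in \cite{BKR16,BKR20}; for local stabilization of maps by noise see also \cite{HM}. Our starting point is the main theorem of Braverman and Rodkina \cite[Theorem 3]{BR}. Put
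\begin{equation}\label{def:q}
q(x):=\frac{K-f(x)}{x-K},\qquad \LL(\beta,s):=(1-\beta)s-\beta .
\end{equation}
Suppose that, near $K$, we have $0<a_1<q\le L^-$ on the left and $0<a_2<q\le L^+$ on the right. Their theorem gives $x_n\to K$ almost surely, for all $x_0>0$, if
\begin{equation}\label{cond:BR}
\E\ln\left|\LL(\alpha_n,L^-)\LL(\alpha_n,L^+)\right|<0,\qquad
\alpha+\ell\le\min_{i=1,2}\frac{a_i}{a_i+1},\qquad \alpha+\ell>\beta_* .
\end{equation}
Here $\alpha+\ell$ is the right end of the support of $\alpha_n$, $\alpha<\beta_*$ and $\ell<\min\{\alpha,1-\alpha\}$. The second inequality makes solutions alternate around $K$, and the third one brings them close to $K$. Later work \cite{BR24,BR25} deals with systems. The global result in \cite{BR25} is again a sufficient condition in which the noise must exceed a deterministic global stability bound.

We improve on \cite{BR} in three directions.

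First, we remove the second inequality in \eqref{cond:BR} and replace the other two by sharp conditions. The relevant local quantity is the mean logarithmic growth $\rho$ during one stay on a given side of $K$. The relevant global condition is the absence of a compact invariant set in $(0,\infty)\setminus\{K\}$. Theorem~\ref{thm:main} proves sufficiency for every distribution on $[0,1)$. Theorem~\ref{thm:iff} proves necessity for maps having one-sided derivatives with a H\"older remainder, under a mild extra condition in the borderline case. For the maps of \cite{LF}, it follows that symmetric noise can stabilize $K$ exactly when the average control exceeds $(L-1)/(2L)$.

Second, we answer the question in \cite{BR} about strongly oscillating maps, for controls with a bounded density and slopes with limit distributions. Theorem~\ref{thm:osc} shows that the Lipschitz constants should be replaced by averages. For the oscillating map in \cite[Example 3]{BR}, where $\beta_*=4/15$, simulations with $\ell=0.05$ showed an unexplained transition at $\alpha\approx0.142$. We prove that for uniform noise of this size the local threshold lies between $0.141$ and $0.145$. We also prove that the uniform control on $[0.05,0.25]$ stabilizes this map globally, although $\alpha+\ell<\beta_*$.

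Third, Theorem~\ref{thm:opt} determines the least average control needed when only a global bound $q\le L$ is known. This result is related to gradient descent with random step sizes. Kalousek \cite{Kal} for quadratic functions, and Altschuler and Parrilo \cite{AP} for separable strongly convex ones, showed that inverse steps with the arcsine distribution give the optimal convergence rate. We take from \cite{AP} the idea of equalizing the exponent over a range of slopes by potential theory. A mean step of order $L^{-1/2}$ already appears there. Our problem is to maximize the mean of the step $1-\alpha_n$ subject to the cap $1-\alpha_n\le1$. Its extremal distribution is different and has an atom.

Several tools below are classical: small powers of the distance as Lyapunov functions \cite{Kh}, their correction by bounded terms \cite{Ku}, and the passage from local to global convergence through accessibility, as in \cite{BS}. For the role of a zero exponent at a common fixed point of random interval diffeomorphisms, see \cite{GH}.

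Section~\ref{sec:as} lists the assumptions, and Section~\ref{sec:det} gives a formula for $\beta_*$. The stability criteria are in Section~\ref{sec:noise}, and the least average control is found in Section~\ref{sec:opt}. Sections~\ref{sec:ex} and~\ref{sec:disc} contain examples and a discussion. The proofs are collected in the Appendix.

\section{Assumptions and Auxiliary Statements}\label{sec:as}

\subsection{Assumptions on the noise}

\begin{assumption}\label{as:noise}
The controls $\alpha_0,\alpha_1,\dots$ are independent random variables with values in $[0,1)$ and a common distribution $\mu$.
\end{assumption}

We write $\alpha=\E\alpha_0$ for the average control, $\Sigma\subset[0,1]$ for the support of $\mu$, and $\PP_x,\E_x$ when $x_0=x$. ``Almost surely'' is abbreviated to ``a.s.''

The equilibrium is \emph{stable in probability} if $\PP_x\{\sup_n|x_n-K|>\varepsilon\}\to0$ as $x\to K$ for each $\varepsilon>0$, and \emph{unstable} otherwise. An equilibrium which is stable in probability is called \emph{locally stable} if $\PP_x\{x_n\to K\}\to1$ as $x\to K$, and \emph{globally stable} if $\PP_x\{x_n\to K\}=1$ for all $x>0$.

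\subsection{Assumptions on $f$ and auxiliary functions}

\begin{assumption}\label{as:f}
The function $f:[0,\infty)\to[0,\infty)$ is continuous, $f(0)=0$, $f(x)>x$ on $(0,K)$ and $0<f(x)<x$ on $(K,\infty)$. The function $q$ in \eqref{def:q} is bounded above near $K$.
\end{assumption}

Assumptions~\ref{as:noise} and~\ref{as:f} are in force throughout the paper. They imply that $q>-1$, that $q$ is bounded on $(0,\infty)\setminus\{K\}$, and that
\begin{equation}\label{eq:mult}
G(\beta,x)-K=-\LL(\beta,q(x))\,(x-K),\qquad \LL(\beta,s)=(1-\beta)(1+s)-1 .
\end{equation}
The limiting slopes on the two sides of $K$ form the intervals
\[
I^-:=\Bigl[\liminf_{x\uparrow K}q(x),\ \limsup_{x\uparrow K}q(x)\Bigr],\qquad
I^+:=\Bigl[\liminf_{x\downarrow K}q(x),\ \limsup_{x\downarrow K}q(x)\Bigr].
\]
For $s\ge-1$, define
\begin{equation}\label{def:rho}
\lambda(s):=\E\ln|\LL(\alpha_0,s)|\in[-\infty,\infty),\qquad p(s):=\PP\{\LL(\alpha_0,s)>0\},\qquad \rho(s):=\frac{\lambda(s)}{p(s)},
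\end{equation}
with $\rho(s):=-\infty$ if $p(s)=0$. At slope $s$, a solution crosses $K$ with probability $p(s)$, so it stays on one side for $1/p(s)$ steps on average. This explains the meaning of $\rho$.

\begin{lemma}\label{lem:lyap}
Let $\gamma,C>0$, $\kappa\in(0,1]$, and let $W$ be a Borel function on $(0,\infty)$ with $C^{-1}|x-K|^\gamma\le W(x)\le C|x-K|^\gamma$. If $\E_xW(x_1)\le\kappa W(x)$ for $x$ near $K$, then $K$ is stable in probability. If also $\kappa<1$, then $K$ is locally stable, and the convergence is exponentially fast a.s.\ on $\{x_n\to K\}$.
\end{lemma}

A nonempty compact set $M\subset(0,\infty)\setminus\{K\}$ is called \emph{blocking} if $G(\beta,M)\subset M$ for all $\beta\in\Sigma$.

\begin{lemma}\label{lem:glob}
\begin{enumerate}
\item[(i)] Each $x>0$ lies in a compact subinterval of $(0,\infty)$ which is invariant under all $G(\beta,\cdot)$, $\beta\in[0,1]$.
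\item[(ii)] $K$ is globally stable if and only if it is stable in probability and there is no blocking set.
\end{enumerate}
\end{lemma}

\section{The threshold for the deterministic equation}\label{sec:det}

Define
\begin{equation}\label{def:beta}
D:=\sup_{0<x<K<y}\frac{\min\{f(x)-x,\ y-f(y)\}}{y-x},\qquad \beta_*:=1-\frac1D .
\end{equation}

\begin{proposition}\label{prop:det}
\begin{enumerate}
\item[(i)] If $q\le L^-$ on $(0,K)$ and $q\le L^+$ on $(K,\infty)$, then $\beta_*\le1-\frac1{1+L^-}-\frac1{1+L^+}$.
\item[(ii)] If $\PP\{\alpha_0>\beta_*\}>0$, there is no blocking set.
\item[(iii)] For $\beta\in[0,1)$, the map $G(\beta,\cdot)$ has a two-cycle if $\beta<\beta_*$, and has none if $\beta>\beta_*$.
\end{enumerate}
\end{proposition}

By Coppel's theorem \cite{Co}, if a continuous self-map of a compact interval has no two-cycle, each of its orbits converges to a fixed point. Hence $\max\{\beta_*,0\}$ is the deterministic global threshold used in \cite{BR}.

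\section{Criteria for stability induced by noise}\label{sec:noise}

\subsection{Arbitrary distribution of the control}

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{as:noise},~\ref{as:f} hold and
\begin{equation}\label{cond:main}
\rho(s^-)+\rho(s^+)<0\quad\text{for all } s^-\in I^-,\ s^+\in I^+ .
\end{equation}
Then $K$ is stable in probability. It is globally stable if and only if there is no blocking set, which is the case whenever $\PP\{\alpha_0>\beta_*\}>0$. If $-1\notin I^-\cup I^+$, the convergence is exponentially fast a.s.\ on $\{x_n\to K\}$.
\end{theorem}

\begin{remark}
Theorem~\ref{thm:main} contains \cite[Theorem 3]{BR}. The second inequality in \eqref{cond:BR} gives $0\le\LL(\alpha_0,s)\le\LL(\alpha_0,L^\pm)$ for $s\in I^\pm$. Thus either $p(s)=1$ or $\lambda(s)=-\infty$, and in both cases $\rho(s)=\lambda(s)\le\lambda(L^\pm)$. So the first inequality implies \eqref{cond:main}, and the third one excludes blocking sets. Example~\ref{ex:sides} shows that the second inequality cannot simply be deleted from \eqref{cond:BR}.
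\end{remark}

The next theorem is the converse. Applied to piecewise linear maps, it also shows that if the sum in \eqref{cond:main} is positive for one pair of slopes, then some map with slopes in $I^\pm$ is unstable.

\begin{theorem}\label{thm:iff}
Let Assumptions~\ref{as:noise},~\ref{as:f} hold. Suppose that $q(K\pm y)=L^\pm+O(y^\eta)$ as $y\downarrow0$, for some $L^\pm>-1$ and $\eta>0$, and put $R:=\rho(L^-)+\rho(L^+)$. In the case $R=0$ only, assume also that
\begin{equation}\label{cond:crit}
\mu\text{ is not a point mass}\quad\text{and}\quad \E\ln^2|\LL(\alpha_0,L^\pm)|<\infty .
\end{equation}
Then $K$ is globally stable if and only if $R<0$ and there is no blocking set. If $R\ge0$, then $K$ is unstable and, for every $x>0$,
\[
\PP_x\{x_n\to K\text{ and }x_n\ne K\text{ for all }n\}=0 .
\]
\end{theorem}

When $R=0$, condition \eqref{cond:crit} holds for every $\mu$ with a bounded density and for every $\mu$ with a finite support of at least two points.

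\subsection{Unimodal $f$: local and global stability are equivalent}

\begin{assumption}\label{as:S}
The map $f$ is three times differentiable and has a single critical point $x_c\in(0,K)$, which is a maximum. Moreover, $f'(0)>1$, $f''<0$ on $(0,x_c)$, $L:=-f'(K)>1$, and $Sf:=f'''/f'-\frac32(f''/f')^2<0$ for $x\ne x_c$.
\end{assumption}

Under this assumption, every constant control $\beta\in\bigl(\frac{L-1}{L+1},1\bigr)$ makes all positive solutions converge to $K$, see \cite{LF}.

\begin{theorem}\label{thm:S}
Let Assumptions~\ref{as:noise}--\ref{as:S} hold.
\begin{enumerate}
\item[(i)] If $\lambda(L)<0$, then $K$ is globally stable.
\item[(ii)] If $\lambda(L)>0$, or if $\lambda(L)=0$ and \eqref{cond:crit} holds with $L^\pm=L$, then $\PP_x\{x_n\to K\}=0$ for all but countably many $x>0$.
\item[(iii)] Let $\alpha\in(0,1)$. A globally stabilizing distribution symmetric about $\alpha$ exists if and only if $\alpha>\frac{L-1}{2L}$. If symmetry is not required, a globally stabilizing distribution with mean $\alpha$ always exists.
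\end{enumerate}
\end{theorem}

Each of the two alternative hypotheses of \cite[Theorem 4]{BR} implies $\lambda(L)<0$, so Part (i) contains that theorem. By \cite[Theorem 5]{BR}, symmetric noise allows some average control below $\frac{L-1}{L+1}$. Part (iii) gives the largest possible gain.

\subsection{Oscillating $f$: averaged slopes}

\begin{assumption}\label{as:osc}
We have $-1\notin I^-\cup I^+$, and there are probability measures $\nu^\pm$ on $I^\pm$ such that, for each bounded continuous $\varphi$,
\[
\lim_{r\downarrow0}\frac1r\int_0^r\varphi\bigl(q(K\pm y)\bigr)\,dy=\int\varphi\,d\nu^\pm .
\]
\end{assumption}

Set
\[
\bar\lambda^\pm:=\int\lambda\,d\nu^\pm,\qquad \bar p^\pm:=\int p\,d\nu^\pm,\qquad \bar\rho^\pm:=\bar\lambda^\pm/\bar p^\pm,\qquad \bar R:=\bar\rho^-+\bar\rho^+,
\]
where $\bar\rho^\pm:=-\infty$ if $\bar p^\pm=0$.

\begin{theorem}\label{thm:osc}
Let Assumptions~\ref{as:noise},~\ref{as:f},~\ref{as:osc} hold, and let $\mu$ have a bounded density.
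\begin{enumerate}
\item[(i)] If $\bar R<0$, then $K$ is locally stable, and it is globally stable if and only if there is no blocking set.
\item[(ii)] If $\bar R>0$, then $\PP_x\{x_n\to K\}=0$ for all $x\ne K$.
\item[(iii)] If $\bar p^-+\bar p^+>0$ and $x_0\neq K$, then a.s.\ on $\{x_n\to K\}$,
\[
\lim_{n\to\infty}\frac1n\ln|x_n-K|=\frac{\bar p^+\bar\lambda^-+\bar p^-\bar\lambda^+}{\bar p^-+\bar p^+}.
\]
\end{enumerate}
\end{theorem}

\begin{remark}\label{rem:dens}
Part (i) can fail for discrete noise. For large $k$, let $q=4$ at the points $K\pm2^{-k}$, and let $q=0$ near $K$ outside intervals of length $4^{-k}$ around these points. Then $\nu^\pm=\delta_0$ and $\bar R=-\infty$. If $\alpha_n\in\{0,2/5\}$, then $\LL(\alpha_n,4)\in\{4,2\}$, so solutions starting at $K\pm2^{-k}$ leave a fixed neighbourhood of $K$.
\end{remark}

\section{Determining the least average control}\label{sec:opt}

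The distributions in Theorem~\ref{thm:S}~(iii) are tuned to the exact value of $f'(K)$. Suppose now that only a Lipschitz bound is known. For $L>1$, let $\mathcal F_L$ be the class of maps satisfying Assumption~\ref{as:f} with $q\le L$ everywhere. A constant control stabilizes the whole class exactly when it exceeds $\frac{L-1}{L+1}$.

\begin{theorem}\label{thm:opt}
For $L>1$, the system
\begin{equation}\label{eq:t}
t_2\tanh t_2=t_1\coth t_1,\qquad \cosh t_2=\sqrt L\,\sinh t_1
\end{equation}
has a unique solution $t_1,t_2>0$. Let $\alpha\in[0,1)$. A distribution $\mu$ on $[0,1)$ with mean $\alpha$ which makes $K$ globally stable for every $f\in\mathcal F_L$ exists if and only if
\[
\alpha>\alpha^*(L):=1-\tanh t_1 .
\]
As $L\to\infty$, we have $\sqrt L\,(1-\alpha^*(L))\to\cosh t_0=1.810\ldots$, where $t_0>0$ solves $t_0\tanh t_0=1$.
\end{theorem}

For $L=2,4,10$, the values of $\alpha^*(L)$ are approximately $0.10$, $0.25$, $0.47$. The deterministic thresholds are approximately $0.33$, $0.60$, $0.82$. The stabilizing distributions in the proof are mixtures of a point mass and the explicit distribution \eqref{def:nu}, which applies no control with probability $t_1/t_2$.

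\section{Examples}\label{sec:ex}

\begin{example}
The Ricker map $f(x)=xe^{r(1-x)}$, $r>2$, satisfies Assumption~\ref{as:S} with $L=r-1$. Let $\alpha_n$ be uniform on $[0,1)$, a case not covered by \cite{BR}. Then $\LL(\alpha_0,L)$ is uniform on $(-1,L]$ and $\lambda(L)=\frac{L\ln L}{L+1}-1$. By Theorem~\ref{thm:S}, the equilibrium is globally stable if and only if $(r-1)\ln(r-1)<r$, that is, $r<4.591\ldots$
\end{example}

\begin{example}\label{ex:sides}
Let $f(x)=\min\{2x,\,1+9.5(1-x)\}$ for $x\le1$, and $f(x)=\max\{1-4(x-1),\,1/2\}$ for $x\ge1$. Let $\alpha_n$ equal $0.1$ or $0.9$ with equal probabilities. Proposition~\ref{prop:det}~(i) gives $\beta_*<0.71$, and
\[
\lambda(9.5)=\ln0.65,\quad p(9.5)=1,\qquad \lambda(4)=\tfrac12\ln1.75,\quad p(4)=\tfrac12 .
\]
The first and the third inequalities in \eqref{cond:BR} hold. However, $R=\ln(0.65\cdot1.75)>0$, so $K=1$ is unstable by Theorem~\ref{thm:iff}.
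\end{example}

\begin{example}
The following map with $K=1$ is taken from \cite[Example 3]{BR}:
\begin{equation}\label{eq:osc}
f(x)=\begin{cases}
\frac{\pi+2}{\pi-2}\,x, & 0\le x\le1-2/\pi,\\
1+(1-x)\left(\frac32+\frac12\sin\frac1{x-1}\right), & 1-2/\pi<x<1,\\
1, & x=1,\\
1+(1-x)\left(\frac54+\frac14\sin\frac1{x-1}\right), & 1<x<1+2/\pi,\\
1-3/\pi, & x\ge1+2/\pi .
\end{cases}
\end{equation}
For $\beta\in[0,1/2]$, put
\[
Q(\beta):=\tfrac14\Bigl(\sqrt{1-2\beta}+\sqrt{2-3\beta}\Bigr)\Bigl(\sqrt{1-2\beta}+\sqrt{(3-5\beta)/2}\Bigr).
\]

\begin{proposition}\label{prop:ex}
Let $f$ be given by \eqref{eq:osc}.
\begin{enumerate}
\item[(i)] For each $\beta\in(0,4/15)$, two-cycles of $G(\beta,\cdot)$ accumulate at $K$. Also, $\beta_*=4/15$.
\item[(ii)] Assumption~\ref{as:osc} holds. If $\mu$ has a bounded density and $\Sigma\subset[0,1/2]$, then $\bar R=2\,\E\ln Q(\alpha_0)$.
\item[(iii)] If $\Sigma\supset[1/20,1/4]$, there is no blocking set.
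\end{enumerate}
\end{proposition}

Both factors in $Q$ are positive, concave and decreasing, so $\ln Q$ is concave and decreasing. We have $Q(0.145)=0.9992\ldots<1$. By Jensen's inequality and Theorem~\ref{thm:osc}, every control as in (ii) with $\alpha\ge0.145$ makes $K$ locally stable, however small the noise is. Without noise, $K$ is not locally stable for $0<\alpha<4/15\approx0.267$.

For the uniform distribution on $[\alpha-0.05,\alpha+0.05]\subset[0,1/2]$, the number $\bar R$ decreases in $\alpha$. At $\alpha=0.141$, concavity gives $\bar R\ge\ln[Q(0.091)Q(0.191)]=\ln1.003\ldots>0$. Thus the local threshold lies in $(0.141,0.145)$, in agreement with the value $0.142$ observed in \cite{BR}. For this noise level we make only a local claim.

For the uniform distribution on $[0.05,0.25]$, we have $\alpha=0.15$, and (iii) applies. So $K$ is globally stable, while by (i) no constant control from $[0.05,0.25]$ makes it even locally stable.
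\end{example}

\section{Conclusions and Discussions}\label{sec:disc}

Our results lead to three conclusions.
\begin{enumerate}
\item Under the assumptions of Theorem~\ref{thm:iff}, global stability is equivalent to two conditions. One is an explicit inequality for the slopes at $K$, and the other depends on the noise only through its support.
\item Noise with a bounded density averages rapid oscillations of the slope. The control then need not reach the deterministic threshold at all.
\item The infimum of the stabilizing average controls is $\frac{L-1}{2L}$ for symmetric noise and a map satisfying Assumption~\ref{as:S}. It is $\alpha^*(L)$ for arbitrary noise and the whole class $\mathcal F_L$.
\end{enumerate}

The following questions are not settled here.
\begin{itemize}
\item What happens when $R=0$ and the moment in \eqref{cond:crit} is infinite, or when $\bar R=0$?
\item Does $\bar R$ decide local stability of \eqref{eq:osc} under Bernoulli noise? By Remark~\ref{rem:dens}, a proof would need more than Assumption~\ref{as:osc}.
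\item Is there a convenient test for blocking sets when $\Sigma\subset[0,\beta_*]$? We treated one such case by hand.
\end{itemize}

\section{Appendix}

To weight the two sides of $K$, we use the continuous function $\phi_c(y):=|y|$ for $y\le0$ and $\phi_c(y):=e^cy$ for $y>0$, where $c\in\mathbb R$. For all real $m$,
\begin{equation}\label{eq:phi}
\phi_c(-my)=\begin{cases}\phi_c(m)\,\phi_c(y),& y<0,\\ \phi_{-c}(m)\,\phi_c(y),& y>0,\end{cases}
\qquad\text{and}\qquad \E\ln\phi_c(\LL(\alpha_0,s))=\lambda(s)+cp(s).
\end{equation}

\subsection{Proof of Lemma~\ref{lem:lyap}}

For small $\varepsilon>0$, let $\tau:=\inf\{n:|x_n-K|\ge\varepsilon\}$. Then $W(x_{n\wedge\tau})$ is a nonnegative supermartingale, so $\PP_x\{\tau<\infty\}\le C^2(|x-K|/\varepsilon)^\gamma$. This gives stability in probability.

If $\kappa<\kappa_1<1$, the bound $\E_x[W(x_n);\,n<\tau]\le\kappa^nW(x)$ shows that $\sum_{n<\tau}\kappa_1^{-n}W(x_n)<\infty$ a.s. Hence $x_n\to K$ exponentially fast a.s.\ on $\{\tau=\infty\}$. The Markov property at fixed times extends this to $\{x_n\to K\}$.

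\subsection{Proof of Lemma~\ref{lem:glob}}

(i) Let $B:=\max\{x,\max_{[0,K]}f\}$ and $A:=\min\{x,\min_{[K,B]}f\}>0$. We have $y\le f(y)\le B$ on $[A,K]$ and $A\le f(y)\le y$ on $[K,B]$. So $[A,B]$ is invariant under $f$, and under its convex combinations with the identity.

(ii) A solution starting in a blocking set stays there a.s., which proves necessity. Conversely, suppose that $K$ is stable in probability and there is no blocking set. Fix an interval $J\ni x_0$ as in (i), and $\delta>0$.

For $x\in J$, take the closure of the set of images of $x$ under finite compositions of the maps $G(\beta,\cdot)$, $\beta\in\Sigma$. It is compact and invariant, so it contains $K$. Thus some finite sequence of controls from $\Sigma$ takes $x$ into $(K-\delta,K+\delta)$. By continuity, all nearby sequences do the same for all nearby points, and these sequences have positive probability.

By compactness, there are $N$ and $d>0$ such that, from every point of $J$, the solution enters $(K-\delta,K+\delta)$ within $N$ steps with probability at least $d$. Hence it enters this interval a.s. By the strong Markov property,
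\[
\PP\Bigl\{\limsup_{n}|x_n-K|>\varepsilon\Bigr\}\le\sup_{|x-K|<\delta}\PP_x\Bigl\{\sup_n|x_n-K|>\varepsilon\Bigr\}.
\]
It remains to let $\delta\to0$ and then $\varepsilon\to0$.

\subsection{Proof of Proposition~\ref{prop:det}}

(i) Let $m$ be the numerator in \eqref{def:beta}. Since $f(x)-x=(1+q(x))(K-x)$ and $y-f(y)=(1+q(y))(y-K)$, we get $y-x\ge\frac m{1+L^-}+\frac m{1+L^+}$. This is the required bound.

(ii) Let $M$ be blocking and $\beta\in\Sigma$, $\beta<1$. If $M$ meets $(0,K)$, its largest point there is moved to the right by $G(\beta,\cdot)$, and hence beyond $K$. The same argument works on the other side. So $M$ has points on both sides, and the points $x<K<y$ of $M$ nearest to $K$ satisfy
\begin{equation}\label{eq:pair}
G(\beta,x)\ge y,\qquad G(\beta,y)\le x .
\end{equation}
These inequalities are equivalent to $(1-\beta)\min\{f(x)-x,\,y-f(y)\}\ge y-x$, so $\beta\le\beta_*$. Thus $\alpha_0\le\beta_*$ a.s.

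(iii) A two-cycle is a blocking set for $\mu=\delta_\beta$, so there is none if $\beta>\beta_*$. If $\beta<\beta_*$, then \eqref{eq:pair} holds for some $x<K<y$. Write $G=G(\beta,\cdot)$ and choose $w\in[x,K)$ with $G(w)=y$. Then $G^2(w)\le w$, while $G^2(A)\ge A$ for an invariant interval $[A,B]\ni w$. So $G^2$ has a fixed point in $[A,w]\subset(0,K)$, and this point is not fixed by $G$.

\subsection{Proof of Theorem~\ref{thm:main}}

For $\gamma>0$, the function $H_c(\gamma,s):=\E[\phi_c(\LL(\alpha_0,s))^\gamma]$ is continuous in $s$. By monotone convergence, $(H_c(\gamma,s)-1)/\gamma$ decreases to $\lambda(s)+cp(s)$ as $\gamma\downarrow0$. If $s>-1$ and $p(s)=0$, then $-1<\LL(\alpha_0,s)\le0$ a.s., and so $\lambda(s)<0$. Therefore, for all $s>-1$,
\begin{equation}\label{eq:equiv}
\rho(s)<-c\iff\lambda(s)+cp(s)<0\iff H_c(\gamma,s)<1\text{ for some }\gamma>0 ,
\end{equation}
and the last inequality persists when $\gamma$ is decreased.

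Since $\rho=-\infty$ on $[-1,0]$, it follows that the sets $\{\rho<-c\}$ are open in $[-1,\infty)$. Thus $\rho$ is upper semicontinuous and attains its maximum on each of $I^\pm$. By \eqref{cond:main}, we can fix a real $c$ with
\[
\max_{I^+}\rho<c<-\max_{I^-}\rho .
\]
By \eqref{eq:equiv} and compactness, there is $\gamma>0$ such that $H_{\mp c}(\gamma,\cdot)<1$ on a neighbourhood of $I^\pm\cap[0,\infty)$. The same inequality holds on $(-1,0]$ for every $\gamma$. Hence $H_{\mp c}(\gamma,q(x))<1$ when $\pm(x-K)$ is positive and small. If $-1\notin I^-\cup I^+$, these values are bounded by some $\kappa<1$ near $K$.

Let $W(x):=\phi_c(x-K)^\gamma$. By \eqref{eq:mult} and \eqref{eq:phi},
\[
\E_xW(x_1)=H_{\mp c}(\gamma,q(x))\,W(x)\quad\text{for }\pm(x-K)>0 .
\]
Lemmas~\ref{lem:lyap},~\ref{lem:glob} and Proposition~\ref{prop:det}~(ii) complete the proof.

\subsection{Proof of Theorem~\ref{thm:iff}}

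The case $R<0$ is covered by Theorem~\ref{thm:main}, so let $R\ge0$. Then $p(L^\pm)>0$, and $\ln|\LL(\alpha_0,L^\pm)|$ are integrable. Put $j:=1$ if $R>0$, and $j:=2$ if $R=0$. In both cases these logarithms have finite moments of order $j$.

Let $c:=(\rho(L^+)-\rho(L^-))/2$ and $X^\pm:=\ln\phi_{\mp c}(\LL(\alpha_0,L^\pm))$. These variables are bounded above by some $B>0$, and $\E X^\pm=p(L^\pm)R/2\ge0$. Neither vanishes a.s. For $R=0$ this follows from \eqref{cond:crit}: since $\LL>-1$, the equality $X^\pm=0$ holds for at most one value of $\alpha_0$. Hence $\PP\{X^\pm\ge2d\}\ge d$ for some $d>0$.

\medskip
\emph{Step 1: the piecewise linear equation.} Let $v_0:=x_0-K\ne0$ and $v_{n+1}:=-m_nv_n$, where $m_n:=\LL(\alpha_n,L^\pm)$ if $\pm v_n>0$. A.s., no $v_n$ vanishes. For $r\in(0,1]$ and $\phi_c(v_0)<r$, set
\[
S_n:=\ln\frac r{\phi_c(v_n)},\qquad X_n:=S_n-S_{n+1},\qquad \tau:=\inf\{n:S_n\le0\}.
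\]
By \eqref{eq:phi}, given the past, $X_n$ is distributed as $X^\pm$ when $\pm v_n>0$. So $S_{n\wedge\tau}\ge-B$ is a supermartingale and converges a.s. As $X_n\ge2d$ infinitely often a.s., we get $\tau<\infty$ a.s.

For $k\ge0$, let $N_k$ be the number of $n<\tau$ with $S_n\in[kd,(k+1)d]$. We claim that
\begin{equation}\label{eq:occ}
\E N_k\le C(k+1)^{j-1},
\end{equation}
where $C$ does not depend on $k$, $r$ or $v_0$.

The process $\min\{S_{n\wedge\tau},kd\}$ is a supermartingale with values in $[-B,kd]$. At each time counted by $N_k$ it cannot increase, and it falls by at least $d$ with conditional probability at least $d$. Hence $d^2\,\E N_k\le kd+B$, which proves \eqref{eq:occ} for $j=2$.

For $j=1$, we apply the Law of Large Numbers separately to the steps made from each side, and get $X_0+\dots+X_{n-1}\to\infty$ a.s. The distribution of $(X_n)$ depends only on the sign of $v_0$. So there is $N$ such that, for both signs, these sums exceed $d$ for all $n\ge N$ with probability at least $1/2$. The strong Markov property gives $\PP\{N_k>iN\}\le2^{-i}$, and so $\E N_k\le2N$.

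\medskip
\emph{Step 2: the nonlinear terms.} Fix $C_0$ such that $|q(K\pm y)-L^\pm|\le C_0y^\eta$ for small $y>0$. Let $r$ be so small that this holds for $0<y\le2e^{|c|}r$. Put
\[
\epsilon_n:=\min\left\{1,\ \frac{C_0|2v_n|^\eta}{|m_n|}\right\},\qquad Y:=\sum_{n<\tau}\epsilon_n .
\]
We have $|v_n|\le e^{|c|}re^{-S_n}$, and $\alpha_n$ is independent of the past. So, with $C_1:=C_0(2e^{|c|})^\eta$, inequality \eqref{eq:occ} gives
\[
\E Y\le C\sum_{\pm}\E\sum_{k\ge0}(k+1)^{j-1}\min\left\{1,\ \frac{C_1r^\eta e^{-\eta dk}}{|\LL(\alpha_0,L^\pm)|}\right\}.
\]
The sum over $k$ tends to zero a.s.\ as $r\to0$. It is also bounded by a constant multiple of the integrable variable $\bigl(1+\bigl|\ln|\LL(\alpha_0,L^\pm)|\bigr|\bigr)^j$. By dominated convergence, we can fix $r$ such that $\E Y\le1/4$ for all admissible $v_0$. Then $\PP\{Y\le1/2\}\ge1/2$.

On $\{Y\le1/2\}$, we show by induction that, for $n\le\tau$,
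\[
\frac{x_n-K}{v_n}=\prod_{i<n}(1+\vartheta_i)\in\Bigl[\frac12,2\Bigr],\qquad |\vartheta_i|\le\epsilon_i .
\]
Suppose that this holds for some $n<\tau$. Then $x_n-K$ has the sign of $v_n$ and $|x_n-K|\le2|v_n|$, so $|\LL(\alpha_n,q(x_n))-m_n|\le C_0|2v_n|^\eta=\epsilon_n|m_n|$. By \eqref{eq:mult}, the product formula holds for $n+1$, and the product lies in $[1-Y,e^Y]\subset[1/2,2]$. In particular, $|x_\tau-K|\ge\varepsilon:=e^{-|c|}r/2$ on this event.

\medskip
\emph{Step 3: conclusion.} Every solution with $0<|x_0-K|<\varepsilon$ leaves $(K-\varepsilon,K+\varepsilon)$ with probability at least $1/2$, so $K$ is unstable. Now let $x_0>0$ be arbitrary, and let $A_N$ be the event that $0<|x_n-K|<\varepsilon$ for all $n\ge N$. On $A_N$, we have $\PP(A_N\mid\alpha_0,\dots,\alpha_{n-1})\le1/2$ for all $n\ge N$. By L\'evy's zero-one law, these conditional probabilities tend to one a.s.\ on $A_N$. Hence $\PP(A_N)=0$ for every $N$, which proves the last statement.

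\subsection{Proof of Theorem~\ref{thm:S}}

Here $q(x)=L+O(|x-K|)$, and $R=2\rho(L)$ has the sign of $\lambda(L)$. Put $\beta_0:=\frac{L-1}{L+1}$.

(i) The result of \cite{LF} and Proposition~\ref{prop:det}~(iii) give $\beta_*\le\beta_0$. Since $\LL(\beta,L)\ge1$ for $\beta\le\beta_0$, the inequality $\lambda(L)<0$ forces $\PP\{\alpha_0>\beta_0\}>0$. So Theorem~\ref{thm:main} applies.

(ii) By Theorem~\ref{thm:iff}, it is enough to show that, for $x_0$ outside a countable set, the solution a.s.\ never equals $K$. On $(x_c,\infty)$, the function $w=|f'|^{-1/2}$ satisfies $w''=-\frac12w\,Sf>0$. Thus $f'$ takes each nonpositive value at most twice. By Rolle's theorem, each point has finitely many preimages under $G(\beta,\cdot)$, $\beta\in[0,1)$.

Let $Z$ consist of $K$ and of all points sent to $K$ by finite compositions of maps $G(\beta,\cdot)$ in which every $\beta$ is an atom of $\mu$. This set is countable. For positive $x\notin Z$, the map $\beta\mapsto G(\beta,x)$ is injective, so $\{\beta:G(\beta,x)\in Z\}$ is countable. It contains no atom, so it has $\mu$-measure zero. Hence a solution starting outside $Z$ stays outside $Z$ a.s.

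(iii) For $\alpha>\beta_0$, the constant control works. Let $\alpha\le\beta_0$ and $m:=\LL(\alpha,L)\ge1$. If $\mu$ is symmetric, then $|\alpha_0-\alpha|\le\alpha$ and
\[
2\lambda(L)=\E\ln\bigl|m^2-(L+1)^2(\alpha_0-\alpha)^2\bigr| .
\]
The number $m^2-(L+1)^2\alpha^2=L(L-2\alpha(L+1))$ is less than one exactly when $\alpha>\frac{L-1}{2L}$. In that case, the two equally likely values $\alpha\pm\min\{\alpha,\frac m{L+1}\}$ lie in $[0,\frac L{L+1}]$ and give $\lambda(L)<0$.

If $0<\alpha\le\frac{L-1}{2L}$, the same formulas give $\lambda(L)\ge0$ for every symmetric $\mu$, with strict inequality for a point mass. Also $1/L\le\LL(\alpha_0,L)\le L$, so (ii) applies.

Finally, for $0<\alpha\le\beta_0$, the distribution on $\{0,\frac L{L+1}\}$ with mean $\alpha$ has $\lambda(L)=-\infty$.

\subsection{Proof of Theorem~\ref{thm:osc}}

Choose $\varepsilon_1>0$ such that, for $0<|x-K|<\varepsilon_1$, the values $q(x)$ lie in a compact interval $J\subset(-1,\infty)$. The variables $\LL(\alpha_0,s)$, $s\in J$, are uniformly bounded and have uniformly bounded densities. Hence
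\begin{equation}\label{eq:mom}
\sup_{s\in J}\E\exp\Bigl(\tfrac12\bigl|\ln|\LL(\alpha_0,s)|\bigr|\Bigr)<\infty ,
\end{equation}
and $\lambda$, $p$ are finite and continuous on $J$. As $\mu$ has no atoms, a solution with $x_0\ne K$ a.s.\ never equals $K$.

Fix $c\in\mathbb R$, put $d^\pm:=\bar\lambda^\pm\mp c\bar p^\pm$, and define
\[
h(x):=\lambda(q(x))\mp cp(q(x))-d^\pm\quad\text{for }0<\pm(x-K)<\varepsilon_1,
\]
with $h:=0$ elsewhere. The function $h$ is bounded. By Assumption~\ref{as:osc}, its primitive $\Phi(y):=\int_K^yh$ is $o(|y-K|)$ as $y\to K$.

Near $K$, the difference $|x-f(x)|=(1+q(x))|x-K|$ is comparable with $|x-K|$, and $G(\beta,x)-K=O(|x-K|)$. So, for $0\le\beta_1<\beta_2\le1$,
\[
\int_{\beta_1}^{\beta_2}h(G(\beta,x))\,d\beta=\frac{\Phi(G(\beta_2,x))-\Phi(G(\beta_1,x))}{x-f(x)}\longrightarrow0\quad\text{as }x\to K .
\]
Approximating the density of $\mu$ in $L^1$ by step functions, we conclude that $\E_xh(x_1)\to0$ as $x\to K$.

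Let $U(x):=\ln\phi_c(x-K)+h(x)$ and $\Delta_n:=U(x_{n+1})-U(x_n)$. By \eqref{eq:mult}, \eqref{eq:phi} and \eqref{eq:mom}, for $0<\pm(x-K)<\varepsilon_1$,
\begin{equation}\label{eq:drift}
\E_x\Delta_0=d^\pm+\E_xh(x_1)=d^\pm+o(1)\ \text{ as }x\to K,\qquad \E_xe^{|\Delta_0|/2}\le C .
\end{equation}

(i) Choose $c$ with $\bar\rho^+<c<-\bar\rho^-$. Then $d^\pm<0$. This includes the case $\bar p^\pm=0$, in which $p=0$, and hence $\lambda<0$, $\nu^\pm$-almost everywhere. For $0<\gamma\le1/4$, Taylor's formula and \eqref{eq:drift} give
\[
\E_xe^{\gamma\Delta_0}\le1+\gamma\,\E_x\Delta_0+C'\gamma^2 .
\]
For small $\gamma$ and all $x$ near $K$, the right-hand side is at most some $\kappa<1$. Apply Lemma~\ref{lem:lyap} to $W=e^{\gamma U}$, $W(K)=0$, and then Lemma~\ref{lem:glob}.

(ii), (iii) The variables $(\Delta_n-\E_{x_n}\Delta_0)\mathbf 1_{\{|x_n-K|<\varepsilon_1\}}$ are martingale differences with bounded second moments, so their averages tend to zero a.s. Since $U(x)-\ln|x-K|$ is bounded, \eqref{eq:drift} shows that, a.s.\ on $\{x_n\to K\}$, all limit points of $\frac1n\ln|x_n-K|$ lie between $d^-$ and $d^+$.

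If $\bar R>0$, choose $c$ with $-\bar\rho^-<c<\bar\rho^+$. Then $d^\pm>0$, which is incompatible with $x_n\to K$. This proves (ii). For (iii), take $c=(\bar\lambda^+-\bar\lambda^-)/(\bar p^-+\bar p^+)$. Then both $d^-$ and $d^+$ equal the stated limit.

\subsection{Proof of Theorem~\ref{thm:opt}}

\emph{Step 1: the parameters.} The first equation in \eqref{eq:t} defines $t_2$ as a continuous function of $t_1>0$, with
\[
\theta:=t_1/t_2=\tanh t_1\tanh t_2\in(0,1).
\]
As $t_1\to0$, we have $t_2\to t_0$ and $\cosh t_2/\sinh t_1\to\infty$. As $t_1\to\infty$, we have $0<t_2-t_1\le t_1(\coth^2t_1-1)\to0$, and the same ratio tends to one. So \eqref{eq:t} has a solution for each $L>1$. Moreover, $t_1\to0$ as $L\to\infty$, and then $\sqrt L\tanh t_1=\cosh t_2/\cosh t_1\to\cosh t_0$. We prove the criterion for an arbitrary solution of \eqref{eq:t}, which also gives uniqueness.

Let $a:=\cosh2t_1$ and $b:=\cosh2t_2$. From \eqref{eq:t},
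\begin{equation}\label{eq:ab}
\frac{a+b}{a-1}=L+1,\qquad \frac{\sinh2t_1}{a+1}=\frac{\theta\sinh2t_2}{b-1}=\tanh t_1,\qquad \sinh2t_1+\theta\sinh2t_2=(a+b)\tanh t_1 .
\end{equation}
We describe controls $\beta$ and slopes $s$ by new variables $\zeta$ and $z$:
\begin{equation}\label{eq:change}
1-\beta=\frac{\zeta+a}{a+b},\qquad \frac1{1+s}=\frac{z+a}{a+b},\qquad\text{so that}\qquad \LL(\beta,s)=\frac{\zeta-z}{z+a}.
\end{equation}
Then $\beta\in[0,1)$ corresponds to $\zeta\in(-a,b]$, $s\in(0,L]$ to $z\in[-1,b)$, and $s\in(-1,0]$ to $z\ge b$. If $\nu$ is the distribution of $\zeta$, then
\[
\lambda(s)=\Lambda(z):=\int\ln|z-\zeta|\,\nu(d\zeta)-\ln(z+a).
\]

\emph{Step 2: three classical integrals.} Let $\omega(d\zeta)=d\zeta/(\pi\sqrt{1-\zeta^2})$ on $[-1,1]$. Put $g(z):=\operatorname{arccosh}|z|$ for $|z|\ge1$, and $g(z):=0$ otherwise. For real $w$ with $|w|>1$, the measure
\[
\omega_w(d\zeta):=\frac{\sqrt{w^2-1}}{|w-\zeta|}\,\omega(d\zeta)
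\]
is a probability measure, the balayage of $\delta_w$ onto $[-1,1]$, see \cite{ST}. We have
\begin{align}
&\int\ln|z-\zeta|\,\omega(d\zeta)=g(z)-\ln2,\qquad \int\zeta\ln|z-\zeta|\,\omega(d\zeta)=\operatorname{sign}(z)\sinh g(z)-z,\quad z\in\mathbb R,\label{eq:int1}\\
&\int\ln|z-\zeta|\,\omega_w(d\zeta)=\ln|z-w|-g(w),\quad |z|\le1 .\label{eq:int2}
\end{align}
To check these formulas, write $\zeta=\cos\vartheta$, $z=(Z+1/Z)/2$ and $w=(V+1/V)/2$, where $|Z|\le1$, $|V|<1$. Then use the Fourier series
\[
\ln|z-\cos\vartheta|=-\ln|2Z|-2\sum_{k\ge1}\frac{\operatorname{Re}Z^k}k\cos k\vartheta,\qquad
\frac{\sqrt{w^2-1}}{|w-\cos\vartheta|}=1+2\sum_{k\ge1}V^k\cos k\vartheta .
\]

\emph{Step 3: sufficiency.} Consider
\begin{equation}\label{def:nu}
\nu_*:=\theta\,\delta_b+\omega_{-a}-\theta\,\omega_b=\theta\,\delta_b+\psi\,\omega,\qquad \psi(\zeta):=\frac{\sinh2t_1}{a+\zeta}-\frac{\theta\sinh2t_2}{b-\zeta}.
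\end{equation}
The function $\psi$ decreases on $(-a,b)$, and $\psi(1)=0$ by \eqref{eq:ab}. So $\nu_*$ is a probability measure. Further,
\[
\int(\zeta+a)\,d\nu_*=\int(\zeta+a)\,d\omega_{-a}+\theta\int(b-\zeta)\,d\omega_b=\sinh2t_1+\theta\sinh2t_2 .
\]
By \eqref{eq:ab} and \eqref{eq:change}, the corresponding distribution $\mu_*$ of the control has mean $\alpha^*(L)$.

We claim that $\Lambda\le0$ on $[-1,\infty)$ for $\nu=\nu_*$. On $[-1,1]$, formula \eqref{eq:int2} gives $\Lambda=-2t_1+2\theta t_2=0$. For $1<z<b$, partial fractions and the identity $\int\omega(d\zeta)/|w-\zeta|=(w^2-1)^{-1/2}$ give
\[
\Lambda'(z)=\frac{\psi(z)}{\sqrt{z^2-1}}<0 .
\]
By monotone convergence, $\Lambda$ is right-continuous at $1$, so $\Lambda<0$ on $(1,b)$. For $z\ge b$, we have $|\LL|\le1$. This proves the claim.

Given $\alpha\in(\alpha^*(L),1)$, choose $\beta_1$ with $\max\{\alpha,\frac{L-1}{L+1}\}<\beta_1<1$. Let $\mu$ be the convex combination of $\mu_*$ and $\delta_{\beta_1}$ with mean $\alpha$. Since $|\LL(\beta_1,s)|<1$ on $(-1,L]$, this $\mu$ has $\lambda<0$ on $(-1,L]$, and hence $\rho<0$ on $[-1,L]$. For $f\in\mathcal F_L$, Proposition~\ref{prop:det}~(i) gives $\beta_*\le\frac{L-1}{L+1}<\beta_1$. By Theorem~\ref{thm:main}, $K$ is globally stable.

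\medskip
\emph{Step 4: necessity.} Suppose that $\mu$ stabilizes every $f\in\mathcal F_L$. For $s\in(0,L]$, the class contains the map
\[
f_s(x):=\min\bigl\{2x,\ \max\{K+s(K-x),\,K/2\}\bigr\},
\]
for which $q=s$ near $K$. We have $\LL(\beta,s)=(1+s)\bigl(\frac s{1+s}-\beta\bigr)$, and $\int_0^1\ln^2|w-\beta|\,dw\le4$ for $\beta\in[0,1]$. By Fubini's theorem, $\E\ln^2|\LL(\alpha_0,s)|<\infty$ for almost every $s$. If $\mu$ is a point mass, $\lambda$ has at most one zero in $(0,L]$. Thus Theorem~\ref{thm:iff} applies to $f_s$ for almost every $s$, and it gives $\Lambda<0$ almost everywhere on $[-1,1]$.

We now average this inequality. Put
\[
T:=\frac{\sinh2t_2}{2t_2}>1,\qquad F(\zeta):=Tg(\zeta)-\operatorname{sign}(\zeta)\sinh g(\zeta).
\]
Clearly $F\ge0$ on $[-a,1]$. On $(1,b]$ we have $g\le2t_2$, and $F\ge0$ there too, since $(\sinh t)/t$ increases. By \eqref{eq:ab}, $F(-a)=\theta\sinh2t_2+\sinh2t_1=(a+b)\tanh t_1$. By \eqref{eq:int1},
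\[
\int\ln|z-\zeta|\,(T-z)\,\omega(dz)=\zeta+F(\zeta)-T\ln2,\qquad \zeta\in\mathbb R .
\]
The weight $T-z$ is positive on $[-1,1]$, and the logarithm is bounded above. So Fubini's theorem gives
\[
0>\int\Lambda(z)(T-z)\,\omega(dz)=\int\bigl(\zeta+a+F(\zeta)\bigr)\,\nu(d\zeta)-F(-a)\ge(a+b)(1-\alpha-\tanh t_1).
\]
Hence $\alpha>\alpha^*(L)$.

\subsection{Proof of Proposition~\ref{prop:ex}}

For $u,v\ge\pi/2$,
\[
q(1-1/u)=\tfrac32-\tfrac12\sin u,\qquad q(1+1/v)=\tfrac54+\tfrac14\sin v .
\]
Also $q\le1$ on $(0,1-2/\pi]$ and $q\le3/2$ on $[1+2/\pi,\infty)$. For a given $\beta$, write $m^-:=\LL(\beta,q(1-1/u))$ and $m^+:=\LL(\beta,q(1+1/v))$.

(i) Proposition~\ref{prop:det}~(i) with $L^-=2$, $L^+=3/2$ gives $\beta_*\le4/15$. Let $0<\beta<4/15$. For large $u$, two steps take $1-1/u$ to $1-m^-m^+/u$, where $v=u/m^-$. Fix a small $\delta>0$, and let $u$ run over $[u_0,u_0+\delta]$, where $\sin u_0=\pm1$. Then $v$ runs over an interval whose length tends to infinity with $u_0$.

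So, for arbitrarily large $u$, the product $m^-m^+$ comes arbitrarily close both to $(1-2\beta)^2<1$ and to $(2-3\beta)(3-5\beta)/2>1$. By continuity, it equals one along a sequence $u\to\infty$. This gives the two-cycles, and $\beta_*\ge4/15$ by Proposition~\ref{prop:det}~(iii).

(ii) If $\chi$ is continuous and periodic with mean $\bar\chi$, integration by parts gives
\[
\frac1r\int_0^r\chi(1/y)\,dy=\frac1r\int_{1/r}^\infty\chi(u)\,u^{-2}\,du=\bar\chi+O(r).
\]
Thus $\nu^-$ and $\nu^+$ are the distributions of $\frac32+\frac12\sin\vartheta$ and $\frac54+\frac14\sin\vartheta$, with $\vartheta$ uniform on $[0,2\pi]$. As $\alpha_0<1/2$ a.s., we have $\bar p^\pm=1$. The formula for $\bar R$ now follows from
\[
\frac1{2\pi}\int_0^{2\pi}\ln(A+B\sin\vartheta)\,d\vartheta=2\ln\frac{\sqrt{A-B}+\sqrt{A+B}}2,\qquad A>B\ge0 .
\]

(iii) Suppose that $M$ is blocking, and let $1-1/u$ and $1+1/v$ be its points nearest to $1$ on the two sides. Take $\beta=1/4$, so that $m^-\le5/4$ and $m^+\le7/8$. By \eqref{eq:pair}, $m^-\ge u/v$ and $m^+\ge v/u$. Hence
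\[
m^-\ge8/7,\qquad m^+\ge4/5,\qquad v\ge4u/5 .
\]
The first inequality gives $q(1-1/u)\ge13/7$, so $u>\pi/2$ and $\sin u\le-5/7$. Thus $u>5\pi/4$ and $v>\pi$. The second one gives $q(1+1/v)\ge7/5$, that is, $\sin v\ge3/5>\sin(\pi/5)$. Therefore
\[
v\in[11\pi/5,\,3\pi]\cup[4\pi,\infty).
\]

Let $u_k:=\pi/2+2\pi k$. The intervals $[7u_k/8,\,1.28u_k]$, $k\ge1$, cover this set. Indeed, the first is $[35\pi/16,\,16\pi/5]$, the second starts at $63\pi/16$, and for $k\ge2$ consecutive intervals overlap because $u_{k+1}/u_k\le13/9$. As $\beta$ runs over $[1/20,1/4]$, the multiplier $\LL(\beta,q(1+1/v))$ covers $[7/8,\,1.28]$, so it takes the value $v/u_k$ for some $k\ge1$. Hence $1-1/u_k\in M$.

At this point $q=1$, and the control $1/4$ sends it to $1+1/(2u_k)$, where $q=5/4$. There the multipliers cover $[11/16,1]$. So $1-1/u'\in M$ for all $u'\in[2u_k,\,32u_k/11]$. This interval is longer than $2\pi$ and therefore contains some $u_i$ with $i>k$. By induction, $M$ accumulates at $1$, a contradiction.

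\end{document}
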